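# The Worst-Class Staircase: Sharp Few-Shot Limits for Robust Adaptation with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapted foundation models are increasingly judged by their weakest class. Guarantees for that class deteriorate as the number $K$ of classes grows, even when a few examples per class suffice for high average accuracy. We determine how much of this gap is unavoidable. Suppose the classes are robustly separated by a linear probe of complexity $\kappa$ per class, measured by dimension or inverse squared margin, and the learner sees $m$ examples per class. For each fixed $L$, the minimax worst-class error of predicting $L$ labels has order $\min\{1,\kappa K^{1/L}/m\}$. When $m=\kappa K^{a}$ and $1/a$ is not an integer, the best worst-class accuracy of a randomized classifier converges to exactly $1/\lceil 1/a\rceil$, although the best average accuracy converges to one. For deterministic classifiers under $\ell_\infty$ attack, the worst-class limit is zero for every $a<1$. Finally, every family of quantized class heads with finite pseudo-dimension either needs only logarithmically many shots or follows the same staircase.

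## 1 Introduction

A pretrained encoder is often adapted to a new task from a handful of labelled examples, or shots, per class. With many classes, average accuracy says little about any one of them. An adapted model can look nearly perfect while one class is never recognized, and adversarial perturbations make such failures more severe.

A recent line of work addresses this problem through the spectral norm of the confusion matrix [2, 3, 4]. Li et al. [1] penalize the spectral norm of a margin-gated error-flow matrix, prove a PAC-Bayes bound for its worst column, and transfer the bound to a deterministic model under a stability assumption. Two questions remain open.

First, their remainder has order $\sqrt{K(\mathrm{KL}+K)/m}$ for $K$ classes and $m$ shots. The complexity of the entire adapted model is thus divided by the sample size of one class. For average accuracy, each class needs only enough data for its own head. Could a better learner achieve the same for the worst class?

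Second, the bound concerns a randomized predictor, whereas the deployed model is deterministic. Does determinism carry a statistical cost?

We answer both questions for linear probes on a frozen encoder. Our lower bounds allow any learning algorithm and any form of output, and they hold even when a perfect probe exists. Write $\kappa$ for the complexity of one head and suppose $m=\kappa K^a$. The optimal limits as $K\to\infty$ are as follows.

| Shots | Average accuracy | Worst-class accuracy, randomized | Worst-class robust accuracy, deterministic | Labels needed to cover every class |
|---|---|---|---|---|
| $a>1$ | 1 | 1 | 1 | 1 |
| $1/2<a<1$ | 1 | $1/2$ | 0 | 2 |
| $1/3<a<1/2$ | 1 | $1/3$ | 0 | 3 |
| $1/H<a<1/(H-1)$ | 1 | $1/H$ | 0 | $H$ |

The obstruction is error flow that the sample does not reveal. One class can hide small parts of its mass inside the regions of many competitors. Other classes can hide inside it in turn, until $H$ classes are equally plausible at a typical input. A counting argument shows that the hiding can go no deeper.

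We make three contributions.

- We prove that the minimax worst-class error with $L$ predicted labels has order $\min\{1,\kappa K^{1/L}/m\}$, with no logarithmic gap for fixed $L$. We also identify the exact limiting accuracy and bound the size of class-conditionally valid prediction sets from below.
- We show that under $\ell_\infty$ attack, deterministic classifiers need order $\kappa K$ shots per class to guarantee any constant worst-class accuracy. Mixtures of finitely many probes need only an arbitrarily small power of $K$.
- We extend the upper bound to nonseparable data, and we characterize the quantized head families that follow the staircase.

## 2 Methodology

### 2.1 Few-shot Tasks and Worst-class Accuracy

Throughout, $K\ge2$, and all relevant events are assumed measurable.

**Definition 2.1 (Separable tasks).** A task consists of an input space, perturbation sets $\mathcal U(x)\ni x$, an encoder $\phi$ into a Hilbert space, and class-conditional distributions $D_1,\dots,D_K$. A probe $W=(w_1,\dots,w_K)$ predicts $\arg\max_j\langle w_j,\phi(x)\rangle$, with ties going to the smallest index. Its robust margin is
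$$\Delta_W(x,j)=\inf_{x'\in\mathcal U(x)}\ \min_{i\ne j}\ \langle w_j-w_i,\phi(x')\rangle .$$
We consider two families of tasks.

- In the *dimension family*, $\phi$ takes values in $\mathbb R^d$, and some probe has $\Delta_W(x,j)>0$ for every $j$ and $D_j$-almost every $x$. We set $\kappa=d$.
- In the *margin family*, $\|\phi\|\le1$, and some probe with $\max_j\|w_j\|\le1$ has $\Delta_W(x,j)\ge\gamma$ for every $j$ and $D_j$-almost every $x$. Here $0<\gamma\le1$, and we set $\kappa=\gamma^{-2}$.

The family *supports depth* $H$ if $d\ge7$ in the first case, or $\gamma^{-2}\ge6H^3$ in the second.

**Definition 2.2 (Predictors).** A predictor gives the probability $q(j\mid x)\in[0,1]$ that label $j$ is output at $x$. It has *budget* $L$ if $\sum_jq(j\mid x)\le L$ for all $x$. Its class coverage and worst-class accuracy are
$$\mathrm{cov}_j(q)=\mathbb E_{x\sim D_j}\inf_{x'\in\mathcal U(x)}q(j\mid x'),\qquad \mathrm{WCA}(q)=\min_j\mathrm{cov}_j(q).$$
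Its average size is $K^{-1}\sum_j\mathbb E_{x\sim D_j}\sum_iq(i\mid x)$.

Budget one includes all randomized classifiers, in particular Gibbs predictors. The attacker knows $q$ but not the random draw.

**Definition 2.3 (Minimax accuracy).** A learner knows $\phi$ and $\mathcal U$. It receives $m$ independent examples from each $D_j$ and may use internal randomness. Define
$$A_L(K,m)=\sup_{\text{learners of budget }L}\ \inf_{\text{tasks in the family}}\ \mathbb E\,\mathrm{WCA}(q).$$
Define $A_{\det}(K,m)$ in the same way for learners that output a deterministic single-label classifier.

### 2.2 Hidden Error Flow

The hard tasks arrange the classes in trees. Each class gives up one secret part of its region to the classes above it.

**Definition 2.4 (Pointer forest).** Take a forest whose leaves all have depth $H$. Leaves have height zero. The internal nodes are classes, and any remaining classes are called *spare*.

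Fix a number $r$ of copies. The *symbols* are the pairs $(t,y)$, with $t\in[r]$ and $y$ a leaf, together with one *anchor* $o_v$ for each class $v$. In each copy $t$, an internal node $v$ may have a pointer $c_t(v)$ to one of its children.

Class $v$ *fires* on $o_v$ and on every $(t,y)$ such that $y$ is in the subtree of $v$ but not in that of $c_t(v)$. The *owner* of a symbol is the lowest class that fires on it, if there is one.

**Lemma 2.5 (Linear realization).** Suppose the family supports depth $H$. There is an integer $r\ge\kappa/(12H^3)$ with the following property. Every pointer forest with $r$ copies has an encoding of its symbols, independent of the pointers, under which some probe assigns each owned symbol to its owner. The encoding and the probe meet the requirements of the family. In the dimension family, $r\ge d/10$.

**Definition 2.6 (Hidden-flow task).** Fix $\lambda\in(0,1]$ and an integer $b\ge2$ with $2b^{H-1}\le K$. Use as many complete $b$-ary trees of height $H$ as fit among the $K$ classes. Each tree has at most $2b^{H-1}$ internal nodes. Give every internal node an independent uniform pointer in every copy. Let $\mathrm{end}_t(u)$ be the leaf reached from $u$ by following the pointers of copy $t$.

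Inputs are symbols, and $\mathcal U(x)=\{x\}$. For an internal node $v$, let $D_v^\circ$ be the law of $(t,\mathrm{end}_t(u))$, where $t$ is uniform and $u$ is a uniform child of $v$ other than $c_t(v)$. Set
$$D_v=\lambda D_v^\circ+(1-\lambda)\delta_{o_v}.$$
A spare class is concentrated on its anchor.

Every class owns its support, so Lemma 2.5 places the task in the family. The next lemma says that the learner cannot tell which ancestor owns a new input.

**Lemma 2.7 (Indistinguishable ancestors).** For an internal node $v$, let $\mathrm{cov}^\circ_v=\mathbb E_{D_v^\circ}q(v\mid x)$. Let $\sigma$ be the average of $\mathbb E_{D_v^\circ}\sum_jq(j\mid x)$ over the nodes $v$ of height one. For every learner, with expectations also taken over the pointers,
$$\mathbb E\min_v\mathrm{cov}_v^\circ\le\frac{\mathbb E\sigma}{H}+\theta,\qquad \theta=\frac{2Hm\lambda}{r(b-1)}.$$

Both lemmas are proved in Appendices A.1 and A.2.

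### 2.3 Peeling the Weakest Classes

The matching learner uses the fact that a probe for fewer classes has proportionally lower complexity. Write
$$e_j(h)=\Pr_{x\sim D_j}\big(h(x')\ne j\text{ for some }x'\in\mathcal U(x)\big).$$

**Lemma 2.8 (Average error on any set of classes).** In either family, let $V\subseteq[K]$ be nonempty and let $n\ge12\ln K$. From $n$ examples of each class in $V$, one can learn a probe $h$ with labels in $V$ such that
$$\mathbb E\,\frac1{|V|}\sum_{j\in V}e_j(h)\le\frac{9\kappa}n .$$

**Definition 2.9 (Peeling).** From each class sample, form $2L$ disjoint blocks of size $n=\lfloor m/(2L)\rfloor$. Set $k_\ell=\lfloor K^{1-(\ell-1)/L}\rfloor$ for $\ell\le L$, $k_{L+1}=0$ and $V_1=[K]$. For $\ell=1,\dots,L$:

1. Train $h_\ell$ on a fresh block from each class in $V_\ell$.
2. Measure its class-wise robust errors on another fresh block.
3. Let $V_{\ell+1}$ consist of the $k_{\ell+1}$ classes of $V_\ell$ with the largest measured errors.

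At input $x$, output the list $\{h_1(x),\dots,h_L(x)\}$.

Removing the distributions that are already well served is an idea from collaborative learning [9]. Here the sample size per class stays fixed, and the model shrinks with the active set.

**Proposition 2.10 (Peeling bound).** Suppose the training step has expected average error at most $\xi$ on every nonempty $V$. Then
$$\mathbb E\,[1-\mathrm{WCA}]\le2L\Big(\xi K^{1/L}+\frac{\ln(K+1)}n\Big).$$

The proofs are in Appendices A.3 and A.4.

### 2.4 Sharp Rates and the Staircase

The construction and the learner give the same order.

**Theorem 2.11 (Minimax worst-class error).** In either family, for all $m,L\ge1$,
$$1-A_L(K,m)\le80L^3\,\frac{\kappa K^{1/L}}m .$$
If the family supports depth $L+1$ and $K\ge2^{L+1}$, then also
$$1-A_L(K,m)\ge\frac1{576(L+1)^6}\min\Big\{1,\frac{\kappa K^{1/L}}m\Big\}.$$
The upper bound is attained by a list of $L$ probes, for arbitrary perturbation sets. The lower bound holds without perturbations.

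Thus small worst-class error $\varepsilon$ costs order $\kappa K/\varepsilon$ shots per class with one label, and order $\kappa\sqrt K/\varepsilon$ with two. Below these thresholds, the limiting accuracy can be identified exactly.

**Theorem 2.12 (Staircase).** Fix $a>0$ such that $1/a$ is not an integer, and let $H=\lceil1/a\rceil$. Let $K\to\infty$ with $m/\kappa=K^{a+o(1)}$, in families that support depth $H$.

(a) For each fixed $L$,
$$A_L(K,m)\longrightarrow\min\{1,L/H\}.$$
For $L=1$, a uniform mixture of $H$ probes attains the limit.

(b) Suppose a learner, with no budget restriction, has $\mathbb E\,\mathrm{WCA}\ge1-\alpha$ on every task. Then its expected average size is at least $(1-\alpha)H-o(1)$ on some task.

**Corollary 2.13 (Polylogarithmically many shots and above).** In the dimension family with $d\ge7$, for all sufficiently large $K$ and all $m$ with $\ln^6K\le m/d\le K$,
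$$\frac{\ln(m/d)}{5\ln K}\le A_1(K,m)\le\frac{5\ln(m/d)}{\ln K}.$$

Part (b) applies to class-conditional prediction sets. Single labels already give average coverage $1-o(1)$, by Lemma 2.8. Covering every class forces about $H$ labels on average. Appendix A.5 proves these three results.

### 2.5 From Randomized to Deterministic Robustness

A mixture can share a disputed input between two classes. A deterministic classifier must divide the disputed inputs between them, and an attacker can exploit that division.

**Theorem 2.14 (Deterministic threshold).** If the family supports depth two, then
$$1-\frac{80\kappa K}m\ \le\ A_{\det}(K,m)\ \le\ \frac{192\,m}{\kappa K}.$$
The second inequality holds even when every $\mathcal U(x)$ is a unit $\ell_\infty$ ball.

At $m=\kappa K^{0.6}$, for example, a mixture of two probes guarantees worst-class robust accuracy $1/2-o(1)$. No learner with deterministic output guarantees more than $O(K^{-0.4})$. The separation is statistical, since every task has a deterministic probe with perfect robust accuracy. The proof is in Appendix A.6.

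### 2.6 Beyond Separable Linear Probes

Peeling does not require separability. In this subsection $\mathcal U(x)=\{x\}$. A fixed random perturbation rule can be absorbed into the distributions $D_j$.

**Proposition 2.15 (Nonseparable tasks).** Let $\phi$ take values in $\mathbb R^d$, and let the $D_j$ be arbitrary. Let $\mathrm{OPT}$ be the infimum of the worst-class error over probes. For $m\ge2L$, peeling with empirical worst-class minimization satisfies
$$\mathbb E\,[1-\mathrm{WCA}]\le\mathrm{OPT}+CL^{3/2}\sqrt{\frac{dK^{1/L}\ln(Km)}m},$$
where $C$ is an absolute constant.

For fixed $d$ and $m=K^a$, a mixture therefore retains a $1/H$ fraction of the best probe's worst-class accuracy, up to $o(1)$. Theorem 2.12 shows that this fraction is optimal.

We next ask which other head architectures behave in this way.

**Definition 2.16 (Quantized heads and breadth).** Let $\mathcal F$ be a nonempty family of functions $\mathcal Z\to\{0,\dots,J\}$. Its pseudo-dimension is the VC dimension of the sets $\{(z,t):f(z)\ge t\}$.

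A known frozen model supplies base logits $s_j(x)$, gains $g_j>0$ and descriptors $z_j(x)\in\mathcal Z$. With heads $f_j\in\mathcal F$, class $j$ has score $s_j(x)+g_jf_j(z_j(x))$, and ties go to the smallest index. Let $A_L^{\mathcal F}$ be the minimax accuracy over all frozen models and all distributions on which some choice of heads has zero error.

The *breadth* $\beta$ of $\mathcal F$ is the supremum of those $b$ for which there are $f_1,\dots,f_b\in\mathcal F$ and $z_1,\dots,z_b\in\mathcal Z$ with
$$f_i(z_i)<f_k(z_i)\qquad\text{for all }k\ne i.$$

**Theorem 2.17 (Dichotomy).** Suppose $\mathcal F$ has finite pseudo-dimension.

(a) If $\beta<\infty$, then for $m>\beta$,
$$1-A_1^{\mathcal F}(K,m)\le\frac{\beta\ln\big(m(J+1)+1\big)+\ln K+1}{m-\beta}.$$

(b) If $\beta=\infty$, then for every $L$ and all $K\ge2^{L+1}$,
$$c_L\min\Big\{1,\frac{K^{1/L}}m\Big\}\le1-A_L^{\mathcal F}(K,m)\le C_{\mathcal F,L}\,\frac{K^{1/L}\ln(Km)}m,$$
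with $c_L>0$. Theorem 2.12 then holds with $\kappa=1$.

At any fixed small error, the number of shots needed for single-label prediction is therefore either $O(\ln K)$ or linear in $K$ up to a logarithm. Pointwise ordered heads and indicators of axis-parallel boxes fall under (a). Indicators of half-planes fall under (b). Appendices A.7 and A.8 contain the proofs.

## 3 Implications for Spectral Control

The hidden-flow task separates spectral risk from worst-class risk. Take $\lambda=1$ and $H\ge2$. Consider the rule that assigns each leaf to its parent and each anchor to its class. Its average error is at most $1/b$.

Its hard-label confusion matrix, with the diagonal removed, is an average of $r$ matrices. In each of them, the nonzero columns have disjoint supports and contain $b-1$ entries equal to $1/(b-1)$. The spectral norm is therefore at most $(b-1)^{-1/2}$. Yet every class above height one has accuracy zero.

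The hardest errors in this task are diffuse, so a spectral penalty assigns them little cost. Replacing the penalty cannot remove the obstruction, because our lower bounds apply to every learner. When $m=o(\kappa K)$, a valid certificate for deterministic worst-class robustness, including one obtained through the stability condition of [1], must be nearly vacuous on the tasks of Theorem 2.14.

Theorems 2.11 and 2.17 identify three remedies: collect more data, output several labels, or restrict the heads to finite breadth.

## 4 Related Work

### 4.1 Worst-class Generalization

Morvant et al. [2] gave a PAC-Bayes bound for the spectral norm of the confusion matrix, valid for $m>8K$. Jin et al. [3], Zhu et al. [4] and Li et al. [1] developed this approach for robust, long-tailed and few-shot learning. Other work optimizes or constrains class-wise errors through cost-sensitive learning and post-processing [5, 6, 7]. These papers give sufficient conditions and convergence rates for particular procedures.

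For average error, multiclass linear prediction needs a total sample nearly linear in the number of parameters [8]. The case $L=1$ of our upper bound follows from results of this kind. To our knowledge, the $K^{1/L}$ rate, the staircase, the deterministic threshold and the dichotomy are new.

Pinot et al. [10] study advantages of randomized classifiers against attacks at the population level. In our tasks a deterministic classifier is already perfect at that level.

### 4.2 Multiple Distributions, Lists and One-sided Learning

Blum et al. [9] introduced collaborative PAC learning, where samples can be requested from the distributions that need them. Haghtalab et al. [11] obtain fractional powers of the number of distributions when the number of sampling rounds is limited. Our sample is fixed in advance, each distribution carries one label, and the exponent is governed by the number of output labels.

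Charikar and Pabbaraju [12] characterize list learnability for average error. Ding et al. [13] study class-conditional conformal prediction with many classes and few examples per class.

The difficulty of locating a missing point from positive examples, and the role of closure under intersections, come from one-sided learning [14, 15]. Our construction nests that difficulty across classes. Lemma 2.8 uses the support-constraint argument of Calafiore and Campi [16] and online learning with an attack oracle, as in Montasser et al. [17].

## 5 Conclusion

We determined the few-shot cost of protecting every class when the classes are separable by a linear probe. With $L$ output labels, the required number of shots grows as $K^{1/L}$. With one label and $\kappa K^a$ shots, randomized predictors reach worst-class accuracy $1/\lceil1/a\rceil$, while deterministic predictors under attack stay near zero for all $a<1$. For quantized heads, finite breadth is exactly the condition that avoids the staircase. It remains to measure how deeply classes hide inside one another under real encoders.

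## Appendix A Proofs for Section 2

### A.1 Proof of Lemma 2.5

Assign height one to spare classes.

**Step 1: Dimension family.** Let $r=\lfloor(d-3)/4\rfloor$, which is at least $d/10$ for $d\ge7$. Place the symbols at distinct points of the real line. List the copies consecutively, the leaves of each copy in depth-first order, and the anchors last.

A class fires on at most two runs of consecutive symbols in each copy, and on one anchor. Its firing pattern thus changes at most $4r+2$ times along the line. Placing a simple root at each change gives a polynomial of degree at most $4r+2\le d-1$ that is positive where the class fires and negative on all other symbols.

Use $\phi(x)=(1,x,\dots,x^{d-1})$. Working down from height $H$, rescale the polynomials so that every positive value at one height exceeds all values at greater heights. The classes firing on a given symbol have distinct heights, so the owner wins strictly.

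**Step 2: Margin family.** Let $r=\lfloor\kappa/(6H^3)\rfloor$, which is at least $\kappa/(12H^3)$. Take orthonormal vectors $\mathbf e_{t,u}$ for all copies and nodes, and $\mathbf e_{o_v}$ for all anchors. If the path from the leaf $y$ to its root is $y=v_0,v_1,\dots,v_H$, set
$$\phi(t,y)=\frac{\sum_{k=0}^H\mathbf e_{t,v_k}}{\sqrt{H+1}},\qquad\phi(o_v)=\frac{\mathbf e_{o_v}}{\sqrt{H+1}}.$$
For a class $v$ of height $\ell$, put $p_v=(H+1-\ell)/H$ and
$$w_v=\frac{p_v}{\sqrt{2r+1}}\Big(\mathbf e_{o_v}+\sum_{t=1}^r(\mathbf e_{t,v}-\mathbf e_{t,c_t(v)})\Big),$$
omitting undefined terms. All these vectors have norm at most one.

The score of $v$ is $p_v/\sqrt{(2r+1)(H+1)}$ where it fires, and zero elsewhere. The owner therefore wins by at least
$$\frac1{H\sqrt{(2r+1)(H+1)}}\ge\frac1{\sqrt{6rH^3}}\ge\gamma.\qquad\square$$

### A.2 Proof of Lemma 2.7

Fix $x=(t,y)$, and let $y=v_0,v_1,\dots,v_H$ be its path to the root. Let $E_\ell(x)$ be the event
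$$c_t(v_k)=v_{k-1}\ \text{ for }1\le k<\ell,\qquad c_t(v_\ell)\ne v_{\ell-1}.$$
It has probability $(b-1)/b^\ell$, and $D^\circ_{v_\ell}(x)=\mathbf 1\{E_\ell(x)\}/(r(b-1))$.

**Step 1: Every height has the same input marginal.** If there are $T$ trees, there are $Tb^{H-\ell}$ nodes of height $\ell$ and $Trb^H$ non-anchor symbols. Hence, for any bounded function $G$ of the learned predictor and an input,
$$\mathbb E\ \operatorname*{avg}_{v\text{ of height }\ell}\ \mathbb E_{x\sim D^\circ_v}G(q,x)=\operatorname*{avg}_x\ \mathbb E\,[G(q,x)\mid E_\ell(x)].\tag{1}$$
The last average is uniform over the non-anchor symbols.

**Step 2: The sample barely depends on one path.** Compare two pointer configurations that differ only in copy $t$ at $v_1,\dots,v_H$. A class distribution depends only on the pointers in its subtree, so only these $H$ classes can be affected.

Within copy $t$, class $v_k$ is uniform on $b-1$ symbols in either configuration. Every child other than $v_{k-1}$ and the two values of $c_t(v_k)$ contributes the same symbol in both. The two uniform laws thus have total variation distance at most $2/(b-1)$.

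Copy $t$ has probability $\lambda/r$, and the affected classes supply $Hm$ examples. The two laws of the full sample are therefore within $\theta$ in total variation.

The other pointers have the same law given $E_\ell(x)$ as given $E_1(x)$. Coupling them to be equal gives
$$\mathbb E\,[q(v_\ell\mid x)\mid E_\ell(x)]\le\mathbb E\,[q(v_\ell\mid x)\mid E_1(x)]+\theta.\tag{2}$$

**Step 3: Sum over heights.** The minimum coverage is at most the average coverage at each height. By (1) and (2),
$$H\,\mathbb E\min_v\mathrm{cov}^\circ_v\le\operatorname*{avg}_x\ \mathbb E\Big[\sum_{\ell=1}^Hq(v_\ell\mid x)\ \Big|\ E_1(x)\Big]+H\theta.$$
By (1) with $\ell=1$, the first term on the right is at most $\mathbb E\sigma$. $\square$

### A.3 Proof of Lemma 2.8

The case $|V|=1$ is trivial. Restricting a separating probe to $V$ preserves its margins. Suppose first that we have $N$ independent labelled examples from the uniform mixture of the classes in $V$.

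**Step 1: Dimension family.** Output the probe of least Frobenius norm that has robust margin at least one on every example. Each example defines a closed convex constraint in $\mathbb R^{d|V|}$. A rescaled separating probe satisfies all of them, so the solution exists and is unique.

Consider the solution $\widehat W$ for $N+1$ examples. The constraints and the open ball $\{\|W\|_F<\|\widehat W\|_F\}$ have empty intersection. By Helly's theorem, so do at most $d|V|+1$ of these sets. One of them must be the ball.

Thus all but at most $d|V|$ examples can be removed individually without changing $\widehat W$. Each such example is robustly correct when left out. By exchangeability, the expected robust error from $N$ examples is at most $d|V|/(N+1)$.

**Step 2: Margin family.** Run the perceptron from $W=0$. If some $x'\in\mathcal U(x)$ of a class-$j$ example is predicted as $i\ne j$, add $\phi(x')$ to $w_j$ and subtract it from $w_i$.

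Each update increases $\|W\|_F^2$ by at most two. It increases the inner product with the separating probe by at least $\gamma$, and that probe has squared Frobenius norm at most $|V|$. There are therefore at most $2|V|/\gamma^2$ updates. The iterate preceding a uniformly random step has expected robust error at most $2|V|/(\gamma^2N)$.

**Step 3: Simulating the mixture.** Take $N=\lceil|V|n/2\rceil$. Draw $N$ uniform labels from $V$, and for each take the next unused example of that class. Each class is requested at most $(n+1)/2$ times in expectation. By the Chernoff bound, some class runs out with probability at most
$$Ke^{-n/6}\le e^{-n/12}\le5/n.$$
On that event output any probe. In both families the expected average error is at most $2\kappa|V|/N+5/n\le9\kappa/n$. $\square$

### A.4 Proof of Proposition 2.10

Fix a round $\ell$. Write $e_j=e_j(h_\ell)$, and let $\hat e_j$ be its measured value.

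**Step 1: Removed classes have small measured error.** If $j\in V_\ell\setminus V_{\ell+1}$, then at least $k_{\ell+1}+1$ classes have measured error at least $\hat e_j$. Hence
$$e_j\le\frac2{k_{\ell+1}+1}\sum_{i\in V_\ell}\hat e_i+\max_{i\in V_\ell}(e_i-2\hat e_i)_+ .\tag{3}$$
The blocks of this round are independent of $V_\ell$, and $k_\ell/(k_{\ell+1}+1)\le K^{1/L}$. The first term has expectation at most $2\xi K^{1/L}$.

**Step 2: Validation is accurate.** Given $V_\ell$ and $h_\ell$, the variable $n\hat e_i$ is binomial, so
$$\mathbb E\exp\big(\tfrac n2(e_i-2\hat e_i)\big)\le\exp\big(ne_i(\tfrac12+e^{-1}-1)\big)\le1.$$
By Jensen's inequality, the second term in (3) has expectation at most $2\ln(K+1)/n$.

**Step 3: Combine the rounds.** Every class $j$ is removed in some round $\ell$, and the list satisfies $1-\mathrm{cov}_j\le e_j(h_\ell)$. Thus $1-\mathrm{WCA}$ is at most the sum over rounds of the right side of (3). $\square$

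### A.5 Proofs of Theorems 2.11 and 2.12 and Corollary 2.13

**Step 1: Upper bound in Theorem 2.11.** We use $\ln K\le L(K^{1/L}-1)$. If $n<12\ln K$, then $m<2L(12\ln K+1)\le24L^2K^{1/L}$, and the claimed bound exceeds one.

Otherwise Lemma 2.8 applies. Also $n\ge m/(4L)$ and $\ln(K+1)\le LK^{1/L}$. Proposition 2.10 gives
$$1-A_L\le8L^2(9\kappa+L)\frac{K^{1/L}}m\le80L^3\frac{\kappa K^{1/L}}m.$$

**Step 2: Lower bound in Theorem 2.11.** Use the hidden-flow task with
$$H=L+1,\qquad b=\lfloor(K/2)^{1/L}\rfloor,\qquad\lambda=\min\Big\{1,\frac{r(b-1)}{4H^2m}\Big\}.$$
Then $b\ge2$, $b-1\ge K^{1/L}/6$ and $\theta\le1/(2H)$. A predictor of budget $L$ has $\sigma\le L$. By Lemma 2.7,
$$\mathbb E\,[1-\mathrm{WCA}]\ge\lambda\Big(1-\frac LH-\frac1{2H}\Big)=\frac\lambda{2H}.$$
Some fixed pointer configuration attains at least this average. Substituting $r\ge\kappa/(12H^3)$ gives the claim.

**Step 3: Attaining the staircase.** Since $a>1/H$, Step 1 with $H$ rounds gives a list with $\mathbb E\,\mathrm{WCA}\to1$. This settles $L\ge H$. For $L<H$, multiply its inclusion probabilities by $L/H$. For $L=1$, the uniform mixture of its $H$ probes has at least the resulting coverage.

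**Step 4: Optimality of the staircase.** If $H=1$, part (a) is complete, and part (b) holds because average size is at least $\mathrm{WCA}$.

Otherwise choose $a<a'<1/(H-1)$, and take $b=\lceil K^{a'}\rceil$ and $\lambda=1$. Each tree has $o(K)$ classes, and
$$\theta\le\frac{24H^4m}{\kappa(b-1)}\to0.$$
Lemma 2.7 gives $A_L\le L/H+o(1)$, which proves (a).

Under the assumption of (b), the lemma gives $\mathbb E\sigma\ge H(1-\alpha-\theta)$. The nodes of height one form a $1-o(1)$ fraction of all classes, so the average size is at least $(1-o(1))\sigma$. This proves (b).

**Step 5: Corollary 2.13.** Write $\mu=m/d$. For $L=\lceil3\ln K/\ln\mu\rceil$, we have $L\le4\ln K/\ln\mu\le\ln K$ when $K$ is large. Step 1 gives
$$1-A_L\le80L^3\mu^{-2/3}\le80/\ln K\le1/5.$$
Now use $A_1\ge A_L/L$.

For the other inequality, take $\lambda=1$, $b=\lceil\mu^2\rceil+1$ and $H=1+\lfloor\ln(K/2)/\ln b\rfloor$. Since $r\ge d/10$, we have $\theta\le20H/\mu\le1/H$ for large $K$. Therefore
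$$A_1\le\frac2H\le\frac{2\ln b}{\ln(K/2)}\le\frac{5\ln\mu}{\ln K}.\qquad\square$$

### A.6 Proof of Theorem 2.14

The first inequality is Theorem 2.11 with $L=1$, where peeling outputs one probe. We prove the second.

**Step 1: The forest.** Use one tree of height two. Its root is class $K$ and has no pointers. Its children are the classes $i<K$, each with $B$ leaves and independent uniform pointers $c_t(i)\in[B]$. Lemma 2.5 allows $r\ge\kappa/96$ copies. Put
$$I=[r]\times[B],\qquad C_i=\{(t,c_t(i)):t\in[r]\}.$$
Index the symbols below class $i$ by $(i,\iota)$ with $\iota\in I$. The root owns those with $\iota\in C_i$, and class $i$ owns the rest.

**Step 2: The inputs.** The input space is $\mathbb R^I\times\mathbb R$, with closed unit $\ell_\infty$ balls as perturbation sets. Block $i$ consists of the points whose last coordinate is within one of $3i$.

Encode a point of block $i$ as the symbol $(i,\iota)$ if $\iota$ is its only coordinate in $I$ with value at least one. Encode all other points of the block as $o_i$. Outside the blocks, set $\phi=0$.

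Define three kinds of points, all with last coordinate $3i$:

- $P_{i,\iota}$ has value $2$ at $\iota$ and $-1/2$ elsewhere in $I$.
- $Q_{i,G}$, for $G\subseteq I$, has value $0$ on $G$ and $-1/2$ elsewhere in $I$.
- $Z_{i,\iota}$ has value $1$ at $\iota$ and $0$ elsewhere in $I$.

Class $K$ draws $P_{i,\iota}$ with $i$ uniform and $\iota$ uniform in $C_i$. Class $i<K$ draws $Q_{i,G}$, where $G$ is the set of outcomes of $k$ independent uniform draws from $I\setminus C_i$.

Every perturbation of $P_{i,\iota}$ is encoded as $(i,\iota)$. Every perturbation of $Q_{i,G}$ is encoded as $o_i$ or as $(i,\iota)$ with $\iota\in G$. The task is therefore robustly separable and belongs to the family.

**Step 3: Conceding inputs destroys robustness.** The point $Z_{i,\iota}$ lies in $\mathcal U(P_{i,\iota})$. It also lies in $\mathcal U(Q_{i,G})$ whenever $\iota\in G$.

For the learned classifier $h$, let $\rho_i$ be the fraction of $\iota\in I$ with $h(Z_{i,\iota})=K$. Fix $\eta>0$. If $\rho_i>\eta$, class $i$ has robust accuracy at most
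$$\Big(\frac{(1-\rho_i)B}{B-1}\Big)^k\le e^{-\eta k+k/(B-1)}.$$
If no $\rho_i$ exceeds $\eta$, we bound $\mathrm{WCA}$ by the robust accuracy of class $K$. In either case,
$$\mathrm{WCA}\le e^{-\eta k+k/(B-1)}+\operatorname*{avg}_{i,t}\ \mathbf 1\big\{h(Z_{i,(t,c_t(i))})=K,\ \rho_i\le\eta\big\}.\tag{4}$$

**Step 4: Small concessions miss the pointers.** Changing one pointer $c_t(i)$ moves one atom of class $K$, of mass $1/(r(K-1))$. It also changes the law of each draw from $I\setminus C_i$ by $1/(r(B-1))$ in total variation. The law of the sample thus changes by at most
$$\theta'=\frac m{r(K-1)}+\frac{mk}{r(B-1)}.$$
For each $c\in[B]$, it follows that
$$\Pr\big(h(Z_{i,(t,c)})=K,\ \rho_i\le\eta\ \big|\ c_t(i)=c\big)\le\Pr\big(h(Z_{i,(t,c)})=K,\ \rho_i\le\eta\big)+\theta'.$$
The average of the last probability over $t$ and $c$ is $\mathbb E[\rho_i\mathbf 1\{\rho_i\le\eta\}]\le\eta$. By (4),
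$$A_{\det}\le e^{-\eta k+k/(B-1)}+\eta+\theta'.$$
Let $B\to\infty$, then $k\to\infty$, then $\eta\to0$. This leaves
$$A_{\det}\le\frac m{r(K-1)}\le\frac{192m}{\kappa K}.\qquad\square$$

### A.7 Proof of Proposition 2.15

Fix a comparison probe $h^*$, and a round in which some class is removed. Write $V=V_\ell$ and $s=k_{\ell+1}+1$. Let $\tilde e_j$ and $\hat e_j$ denote training and validation errors. The probe $h_\ell$ minimizes $\max_{j\in V}\tilde e_j$. The restriction $h_V^*$ of $h^*$ to $V$ has no larger error than $h^*$ on any class of $V$.

**Step 1: Decomposition.** Define
$$\Gamma_1=\max_{j\in V}|e_j(h_\ell)-\hat e_j(h_\ell)|,\qquad\Gamma_2=\max_{j\in V}|e_j(h^*_V)-\tilde e_j(h^*_V)|,$$
$$\Gamma_3=\sup_h\ \max_{T\subseteq V,\,|T|=s}\Big|\frac1s\sum_{j\in T}\big(e_j(h)-\tilde e_j(h)\big)\Big|,$$
where $h$ ranges over probes on $V$. A removed class $j$ has the smallest validation error in $T=V_{\ell+1}\cup\{j\}$. Hence
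$$e_j(h_\ell)\le\frac1s\sum_{i\in T}e_i(h_\ell)+2\Gamma_1\le\max_ie_i(h^*)+2\Gamma_1+\Gamma_2+\Gamma_3.$$

**Step 2: Deviations.** Hoeffding's lemma bounds both $\mathbb E\Gamma_1$ and $\mathbb E\Gamma_2$ by $\sqrt{\ln(2K)/(2n)}$.

The predictions on the training block are determined by the signs of at most $|V|^3n$ linear forms in $d|V|$ variables. Counting zero as a sign, there are at most $\Pi=(2|V|^3n+1)^{d|V|}$ patterns. Each pair $(h,T)$ gives a binary loss vector with at most $sn$ nonzero entries. Symmetrization and the maximal inequality for finitely many Rademacher sums yield
$$\mathbb E\Gamma_3\le2\sqrt{\frac{2\ln(2^{|V|+1}\Pi)}{sn}}\le C'\sqrt{\frac{dK^{1/L}\ln(Km)}n},$$
because $|V|/s\le K^{1/L}$.

Sum the deviations over the $L$ rounds, use $n\ge m/(4L)$, and take the infimum over $h^*$. $\square$

### A.8 Proof of Theorem 2.17

**Step 1: A least consistent tuple.** Suppose $\beta<\infty$. Let $\bar{\mathcal F}$ consist of the pointwise minima of nonempty subfamilies of $\mathcal F$. The minima are attained at each point because the range is finite.

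The tuples in $\bar{\mathcal F}^K$ that classify a given example $(x,j)$ correctly are closed under pointwise minima. To see this, take a tuple attaining the minimum of head $j$ at $x$. Passing to the minimum keeps that score and can only lower the others.

There is therefore a least tuple $\hat f$ consistent with the sample. The learner outputs it.

**Step 2: Head $j$ and the other samples determine the tuple.** Fix $j$ and the samples of all other classes. For $f\in\bar{\mathcal F}$, let $\pi(f)$ be the least tuple that has $j$-th head $f$ and is consistent with those samples, when one exists.

We have $\pi(\hat f_j)\le\hat f$, with the same $j$-th head. So $\pi(\hat f_j)$ is also correct on the class-$j$ sample. Minimality gives $\hat f=\pi(\hat f_j)$.

**Step 3: At most $\beta$ examples determine head $j$.** Let $\zeta_1,\dots,\zeta_m$ be the descriptors $z_j(x)$ of the class-$j$ examples, and put $t_i=\hat f_j(\zeta_i)$. Let
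$$\mathcal G=\{f\in\mathcal F:f(\zeta_i)\ge t_i\text{ for all }i\}.$$
The head $\hat f_j$ is a minimum of members of $\mathcal G$, so $\min\mathcal G\le\hat f_j$. The two functions agree at every $\zeta_i$. Replacing $\hat f_j$ by $\min\mathcal G$ thus preserves consistency, and so they are equal.

Choose an inclusion-minimal set $R$ of constraints that still defines $\mathcal G$. For each $i\in R$, some $f^{(i)}\in\mathcal F$ violates constraint $i$ and satisfies the others in $R$. Then $f^{(i)}(\zeta_i)<t_i\le f^{(k)}(\zeta_i)$ for distinct $i,k\in R$. Hence $|R|\le\beta$.

**Step 4: Compression.** We use the counting argument of [19]. Given the other classes' samples, $\hat f$ is reconstructed from the examples indexed by $R$ and the values $t_i$, $i\in R$. There are at most $M=(m(J+1)+1)^\beta$ choices of indices and values.

For a fixed choice, the reconstructed classifier is independent of the remaining class-$j$ examples, of which there are at least $m-\beta$. The probability that it has class-$j$ error above $\varepsilon$ and is correct on all of them is at most $e^{-\varepsilon(m-\beta)}$. Thus
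$$\Pr\big(\max_je_j>\varepsilon\big)\le KMe^{-\varepsilon(m-\beta)}.$$
Integrating over $\varepsilon$ proves (a).

**Step 5: Infinite breadth realizes the hidden-flow task.** Suppose $\beta=\infty$. For the required $b$, take witnesses $f_1,\dots,f_b$ and $z_1,\dots,z_b$, and use $r=1$. Identify each pointer with an index in $[b]$. A node $v$ of height $\ell$ gets head $f_{c(v)}$ and gain $g_\ell=(3J)^{-\ell}$. A spare class gets any head and gain one.

On a leaf in the subtree of the $i$-th child of $v$, give $v$ the descriptor $z_i$ and base logit $-g_\ell(f_i(z_i)+\tfrac12)$. Its score is negative if $c(v)=i$, and lies in $[g_\ell/2,Jg_\ell]$ otherwise. Give each class base logit $1$ on its own anchor and $-J-1$ on all remaining symbols, with arbitrary descriptors.

Since $g_\ell/2>Jg_{\ell+1}$, the owner always wins. The frozen model does not depend on the pointers. Steps 2 and 4 of Appendix A.5 now apply with $r=1$ and give the lower bounds in (b).

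**Step 6: The matching upper bound.** Let $p$ be the pseudo-dimension. By Sauer's lemma, the heads of a set $V$ of classes induce at most $\Pi(N)=(NJ+1)^{p|V|}$ labelings of $N$ inputs.

The classical consistent-learner bound [18] states that, for $N$ independent examples with $N\varepsilon\ge8$, some consistent classifier has error above $\varepsilon$ with probability at most $2\Pi(2N)2^{-\varepsilon N/2}$. Integrating and applying Step 3 of Appendix A.3 gives average error $\xi=O_{\mathcal F}(\ln(Km)/n)$ when $n\ge12\ln K$.

Proposition 2.10 gives the upper bound in (b), which is trivial for smaller $n$. When $m=K^{a+o(1)}$, the logarithm is $K^{o(1)}$, so Step 3 of Appendix A.5 also applies. $\square$

## Appendix B Discussion and Limitations

**Worst-case tasks.** The lower bounds apply to every adaptation method, including those that modify the encoder. They do not assert that natural data contain pointer forests, and their constants are too loose to predict a particular benchmark. The attack in Theorem 2.14 uses high-dimensional inputs and a piecewise constant encoder.

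**Sampling.** Every class receives the same number of shots. Requesting extra examples from weak classes is a different problem [9, 11].

**Remaining gaps.** The two bounds in Theorem 2.11 differ by a polynomial in $L$. We do not determine the transition between steps when $1/a$ is an integer, or the optimal excess-error rate for nonseparable data. The dichotomy is proved for finitely valued heads without adversarial perturbations. We also leave open whether, in the absence of perturbations, a learner that outputs a single linear probe can attain the staircase.
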